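# SHARP APPROXIMATION THRESHOLDS FOR LINEAR REDUCTIONS TO MINIMUM CUTS AND MINIMUM $(2,r)$-METRICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ be a fixed minimizable metric, and consider the minimum 0-extension problem for $\mu$ with $n$ inner nodes and capacities $c$. A *linear reduction* replaces it by a minimum cut or minimum $(2,r)$-metric problem whose capacities are nonnegative linear functions of $c$, and uses the new optimum as an estimate of the old one. Karzanov gave exact reductions of this kind for the path metrics of sparse frames.

We determine the best factor that small linear reductions can guarantee. It is the least distortion with which $\mu$ is approximated by a nonnegative combination of cut metrics, respectively of $(2,r)$-metrics. This factor is attained with $O(n)$ nodes, and every smaller constant factor requires $2^{\Omega(n^{1/3})}$ nodes. No complexity assumption is used. For reducing $K_{2,p}$ to $K_{2,r}$ the threshold is $2-\mathrm{t}(p,r)/\binom p2$, where $\mathrm{t}(p,r)$ is the Turán number. For reducing $K_{2,3}$ to a minimum cut it is $4/3$. When $r$ is unrestricted, a frame has threshold one if and only if it is sparse.

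## 1. Introduction

Metrics in this paper are defined on finite sets and may vanish on pairs of distinct points. The path metric of a connected graph $H$ is denoted by $\mathrm d^H$.

Fix a positive metric $\mu$ on a set $T$ of $k\ge2$ *terminals*. Let $W$ be a set of $n$ *inner nodes*, and let $G=(V,E)$ be the complete graph on $V=T\cup W$, with capacities $c:E\to\mathbb Z_+$. A *labelling* $x\in T^W$, extended by the identity on $T$, gives the *0-extension* $m_x(uv)=\mu(x_ux_v)$. We are concerned with two problems:

(1.1) minimize $c\cdot m_x$ over all labellings $x$;

(1.2) minimize $c\cdot m$ over all metrics $m$ on $V$ that agree with $\mu$ on $T$.

Their optima are denoted by $\tau(c)$ and $\tau^*(c)$. By duality, $\tau^*(c)$ is the largest value of a multiflow in which a unit of flow between $s$ and $t$ is worth $\mu(st)$. The metric $\mu$ is *minimizable* if $\tau=\tau^*$ for all $n$ and $c$.

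The graphs with minimizable path metrics were characterized in [12] and are called *frames*. They include $K_2$, for which (1.1) is the minimum cut problem, and $K_{2,r}$, for which it is the *minimum $(2,r)$-metric problem* [14]. Karzanov [13] gave a combinatorial algorithm for the latter. He extended it to the *sparse* frames (defined in Section 5) by writing $\tau(c)$ as a sum of minimum cut and minimum $(2,r)$-metric values. Hirai [10] later determined all metrics for which (1.1) is solvable in polynomial time, assuming P $\ne$ NP.

These results do not say how far the reduction in [13] can be pushed. With auxiliary nodes, could every frame be reduced to some $K_{2,r}$? Could $K_{2,r}$ be reduced to $K_{2,3}$, or to a minimum cut? If not, how small can the error be made? We answer these questions for the following class of reductions.

Let $M_r=\{\bot,\top,1,\dots,r\}$ be the node set of $K_{2,r}$, $r\geq 2$, where $\{\bot,\top\}$ is one of the two parts, and let $d$ be its path metric. Take a set $Q\supseteq M_r$. Pairs $a=qq'$ of its elements are called *links*. A *placement* is a map $Z:Q\to M_r$ that is identical on $M_r$. Given real numbers $w_e(a)\ge0$ for all $e\in E$ and all links $a$, put

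$$g_e(Z)=\sum_{a=qq'}w_e(a)\,d(Z_q,Z_{q'}),\qquad \omega(c)=\min_Z\sum_{e\in E}c(e)g_e(Z).\tag{1.3}$$

Thus $\omega(c)$ is the optimum of the minimum $(2,r)$-metric problem on $Q$ with the capacities $\sum_e c(e)w_e$.

**Definition 1.1.** The pair $(Q,w)$ is an *$(r,\alpha)$-reduction* for $\mu$ and $n$ if
$$\tau^*(c)\le\omega(c)\le\alpha\,\tau(c)\qquad\text{for all }c.\tag{1.4}$$
Its *size* is $|Q|$. An *$(\infty,\alpha)$-reduction* is an $(r,\alpha)$-reduction for some $r$, which may depend on $n$.

A *cut $\alpha$-reduction* is also defined by (1.4), but now $Q$ contains a source and a sink, and the links are directed. Here $\omega(c)$ is the minimum cut capacity for $\sum_ec(e)w_e$ minus $b\cdot c$, where $b\in\mathbb R^E$ is an arbitrary fixed vector.

For minimizable $\mu$, condition (1.4) says that $\omega$ approximates $\tau$ within the factor $\alpha$. For other metrics it is weaker than approximating either $\tau$ or $\tau^*$ within that factor, so our lower bounds apply to both tasks. The network may depend on $n$ in any way, and its coefficients may be arbitrarily large. A sum of several minimum cut and $(2,r)$-metric values has the form (1.3), since the networks can be glued at their terminals. In particular, [13] gives $(\infty,1)$-reductions of size $O(n)$ for each sparse frame.

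Some bound on the size is necessary. A path with one link of capacity $c\cdot m_x$ for each labelling $x$ is a cut 1-reduction of size $k^n+1$ for any $\mu$.

Let $\mathcal C_r$ be the cone generated by the metrics $d(\varphi(s),\varphi(t))$, where $\varphi$ ranges over all maps from the ground set to $M_r$. Then $\mathcal C_2$ is the cone generated by the cut metrics. On $k$ points the union $\mathcal C_\infty$ of these cones equals $\mathcal C_k$. Define the *distortion*
$$\kappa_r(\mu)=\min\{\kappa:\ \mu\le\mu'\le\kappa\mu\ \text{ for some }\mu'\in\mathcal C_r\}.$$
Our main result is that this finite-dimensional quantity governs reductions of all sizes up to $2^{o(n^{1/3})}$.

**Theorem 1.2.** *Let $\mu$ be a positive metric and let $r\in\{2,3,\dots,\infty\}$.*

(i) *There are $(r,\kappa_r(\mu))$-reductions of size $O(n)$.*

(ii) *For each $\alpha<\kappa_r(\mu)$ there is $\varepsilon=\varepsilon(\mu,r,\alpha)>0$ such that every $(r,\alpha)$-reduction has size at least $2^{\varepsilon n^{1/3}}$.*

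*Both assertions also hold for cut reductions, with the threshold $\kappa_2(\mu)$.*

The next two theorems concern the metrics studied in [13]. Let $\mathrm t(p,r)$ be the largest number of edges in an $r$-partite simple graph with $p$ nodes.

**Theorem 1.3.** *For $p>r\ge2$,*
$$\kappa_r(\mathrm d^{K_{2,p}})=2-\mathrm t(p,r)\Big/\binom p2 .$$

So the minimum $(2,r)$-metric problems form a strict hierarchy under linear reductions, and passing from $r+1$ to $r$ costs exactly the factor $1+\frac{2}{r(r+1)}$. The five-terminal case $K_{2,3}$ is a linear program of polynomial size. Nevertheless, a cut reduction for it with a constant factor below $4/3$ needs $2^{\Omega(n^{1/3})}$ nodes.

**Theorem 1.4.** *A frame $H$ satisfies $\kappa_\infty(\mathrm d^H)=1$ if and only if it is sparse. Hence, for each non-sparse frame there is $\alpha>1$ such that all $(\infty,\alpha)$-reductions for $\mathrm d^H$ have size $2^{\Omega(n^{1/3})}$.*

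The closest earlier work known to us deals with exact representations. Živný, Cohen and Jeavons [18] found submodular functions that no cut gadget expresses. Iwamasa [11] treated larger domains, where each variable is encoded by a fixed tuple of nodes. He also discussed a particular encoding of $M_r$, with the minimum $(2,r)$-metric problem as a motivation. Definition 1.1 assumes no encoding of variables and allows an error. Fiorini and Pashkovich [8] proved exponential bounds for a different kind of network formulation, namely projections of uncapacitated flow polyhedra.

In spirit, Theorem 1.2 follows Chan, Lee, Raghavendra and Steurer [6], who showed that small linear programs for constraint satisfaction problems are no better than certain canonical ones. We borrow their idea of planting a small instance on a random set of variables and averaging over the rest. In our setting the averaged solutions must also be combined by lattice operations, and this requires a further step.

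Section 2 proves the upper bound and describes a rounding procedure. In Section 3 we use a small reduction to construct cheap placements in which the position of each node is sensitive to few labels. Section 4 turns these placements into a submodular metric on a finite lattice, and Section 5 shows that this metric belongs to $\mathcal C_r$. Theorems 1.3 and 1.4 are proved in Section 6. Section 7 discusses the scope of the results.

## 2. Preliminaries and rounding

We first prove Theorem 1.2(i). Take $\mu'\in\mathcal C_r$ with $\mu\le\mu'\le\kappa_r(\mu)\mu$, and write
$$\mu'(st)=\sum_i\gamma_i\,d(\varphi_i(s),\varphi_i(t)),\qquad\gamma_i>0.$$
For each $i$, form a copy of $G$ with the capacities $\gamma_ic$, and identify each terminal $t$ of this copy with $\varphi_i(t)\in M_r$. The union of the copies has $O(n)$ nodes.

Applying the maps $\varphi_i$ to an optimal labelling shows that $\omega(c)\le\kappa_r(\mu)\tau(c)$. Conversely, an optimal placement gives a metric $m$ on $V$ that extends $\mu'$ and satisfies $c\cdot m=\omega(c)$. Since $\mu'\ge\mu$, no multiflow has value above $c\cdot m$. Hence $\omega(c)\ge\tau^*(c)$. For cut reductions, do the same with a decomposition of $\mu'$ into cut metrics.

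Now consider an arbitrary reduction with factor $\alpha$. In a cut reduction we may assume $b=0$. Indeed, (1.4) for the unit vector of $e$ shows that the maximum flow value $\phi_e$ for the capacities $w_e$ is at least $b_e$. Replace $w_e$ by the residual capacities of a maximum flow, and add $\phi_e-b_e$ to the link from the source to the sink. This lowers the $w_e$-capacity of every cut by exactly $b_e$.

Both kinds of reductions are now described by (1.3), with placements $Z:Q\to L$. In the *metric case*, $L=M_r$. In the *cut case*, $L=\{\bot,\top\}$, the source is $\top$, and $d(\top,\bot)=1$ is the only nonzero value of $d$.

We regard $L$ as a lattice with least element $\bot$, greatest element $\top$, and the other elements pairwise incomparable. A function $g$ on a lattice is *submodular* if $g(A)+g(B)\ge g(A\wedge B)+g(A\vee B)$ for all $A,B$. It is known (cf. [10]) that

(2.1) $d$ is submodular on $L\times L$.

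This is obvious in the cut case. In the metric case, $d(A,B)=2\rho(A\vee B)-\rho(A)-\rho(B)$, where the rank function $\rho$ is monotone and modular. So (2.1) follows from $(A\vee B)\wedge(A'\vee B')\ge(A\wedge A')\vee(B\wedge B')$.

We will use only two consequences of (1.4):

(2.2) for every placement $Z$ and every path $\Pi$ in $G$ between terminals $s$ and $t$, we have $\sum_{e\in\Pi}g_e(Z)\ge\mu(st)$;

(2.3) for every labelling $x$ there is a random placement $Z^x$ with $\mathbb E\,g_e(Z^x)\le\alpha m_x(e)$ for all $e\in E$.

For (2.2), take $c$ to be the incidence vector of $\Pi$. Property (2.3) follows by the minimax theorem from the inequalities $\omega(c)\le\alpha\,c\cdot m_x$, which extend to all real $c\ge0$.

Scale $\mu$ and $w$ so that the largest value of $\mu$ is one, and then replace each $w_e(a)$ by $\min\{w_e(a),1\}$. This clearly preserves (2.3). It preserves (2.2) because the nonzero values of $d$ are at least one. So we may assume that

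(2.4) $w_e(a)\le1$ for all $e$ and $a$.

In order to average placements, we represent the elements of $L$ by vectors. In the metric case, let $\Omega=[-1,1]^{r+1}$, with points $y=(y_0;y_1,\dots,y_r)$, and let $\Delta(y,y')=\|y-y'\|_\infty$. Put $\iota(\bot)=(-1;0,\dots,0)$ and $\iota(\top)=(1;0,\dots,0)$. For $1\le i\le r$, let $\iota(i)$ have $y_0=0$, $y_i=1$, and all other entries $-1$. In the cut case, let $\Omega=[-1,1]$, $\Delta(y,y')=\frac12\max\{y-y',0\}$, $\iota(\bot)=-1$ and $\iota(\top)=1$.

In both cases $\Delta$ is convex, $0\le\Delta\le2$, and $\Delta(\iota(A),\iota(B))=d(A,B)$. Moreover, coordinatewise maxima satisfy
$$\Delta\big(\max_j y^j,\ \max_j \bar y^j\big)\le\max_j\Delta(y^j,\bar y^j).\tag{2.5}$$

The rounding below comes from the description of the tight span of $K_{2,r}$ as $r$ triangles with a common side [12]. From now on, $\theta$ is uniformly distributed in $[-1,1)$.

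**Statement 2.1.** *There are maps $R_\theta:\Omega\to L$ such that:*

(i) *$R_\theta(\iota(A))=A$ for all $A\in L$;*

(ii) *$\mathbb E_\theta\,d(R_\theta(y),R_\theta(y'))\le\Delta(y,y')$ for all $y,y'$;*

(iii) *each $y$ has at most three key coordinates with the following property: if $y'\le y$ and $y'$ agrees with $y$ in these coordinates, then $R_\theta(y')=R_\theta(y)$ for all $\theta$.*

**Proof.** In the cut case, let $R_\theta(y)=\top$ exactly when $\theta<y$.

In the metric case, let $y_i$ and $y_j$ be the largest and second largest of $y_1,\dots,y_r$, breaking ties by index. Call $i$ the *leader*, and put $\xi=(y_i-y_j)/2$. Define
$$R_\theta(y)=\begin{cases}\top&\text{if }\theta<y_0-\xi,\\ i&\text{if }y_0-\xi\le\theta<y_0+\xi,\\ \bot&\text{otherwise.}\end{cases}$$
Then (i) is immediate, and (iii) holds with the key coordinates $0,i,j$.

To prove (ii), let $i'$ and $\xi'$ be the corresponding data for $y'$. If $i'=i$, put $\zeta=\xi'$. Then $|\xi-\zeta|\le\Delta(y,y')$, since order statistics are 1-Lipschitz. If $i'\ne i$, put $\zeta=-\xi'$. Then
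$$|\xi-\zeta|\le\tfrac12(y_i-y_{i'})+\tfrac12(y'_{i'}-y'_i)\le\Delta(y,y').$$

In either case, $d(R_\theta(y),R_\theta(y'))$ is the Hamming distance between the pairs of truth values
$$(\theta<y_0+\xi,\ \theta<y_0-\xi)\quad\text{and}\quad(\theta<y'_0+\zeta,\ \theta<y'_0-\zeta).$$
Its expectation is at most
$$\tfrac12|y_0-y'_0+\xi-\zeta|+\tfrac12|y_0-y'_0-\xi+\zeta|=\max\{|y_0-y_0'|,|\xi-\zeta|\}\le\Delta(y,y').\qquad∎$$

## 3. Averaging and pruning

We need the fact that fixing a few randomly chosen variables, even in the worst way, hardly increases the mean of a nonnegative function unless that mean is tiny. Estimates of this type are familiar in communication complexity; see, e.g., [9].

**Lemma 3.1.** *Let $h:T^n\to[0,1]$, let $x$ be uniform in $T^n$, and let $S$ be a uniformly random set of $m\ge2$ coordinates. If $\beta:=k\sqrt{m^3/n}\le\frac12$, then*
$$\mathbb E_S\max_{z\in T^S}\mathbb E[h(x)\mid x_S=z]\le(1+4\beta)\,\mathbb Eh+2^{-m}.$$

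**Proof.** Take the orthogonal decomposition $h=\sum_Rh_R$, where $h_R$ depends only on the coordinates in $R$ and $\mathbb E[h\mid x_S]=\sum_{R\subseteq S}h_R$. Put $h_j=\sum_{|R|=j}h_R$. All norms refer to the uniform probability measure.

The hypercontractive inequality for product spaces [16, Chapter 10] gives $\|h_j\|_q\le((q-1)k)^{j/2}\|h_j\|_2$ for $q>2$. Take $q=m+1$ and apply Hölder's inequality to $\|h_j\|_2^2=\mathbb E[hh_j]$. This yields
$$\|h_j\|_2\le(mk)^{j/2}\|h\|_{1+1/m}.$$
Also
$$\|h\|_{1+1/m}\le(\mathbb Eh)^{m/(m+1)}\le2\,\mathbb Eh+2^{-m},$$
where the last inequality follows by comparing $\mathbb Eh$ with $2^{-m-1}$.

A set $R$ of size $j$ lies in $S$ with probability at most $(m/n)^j$, and $\|h_R\|_\infty\le k^{j/2}\|h_R\|_2$. By the Cauchy–Schwarz inequality, $\sum_{|R|=j}\|h_R\|_2\le n^{j/2}\|h_j\|_2$. Therefore the expected maximum is at most
$$\mathbb Eh+\sum_{j\ge1}\beta^j\,(2\,\mathbb Eh+2^{-m}),$$
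and $\sum_{j\ge1}\beta^j\le2\beta\le1$. ∎

Fix $\mu$, $r$ and $\alpha$, and suppose that no $\varepsilon$ as in Theorem 1.2(ii) exists. Since every size is at least two, there is a sequence of reductions with $n\to\infty$ whose sizes $N$ satisfy $\log N=o(n^{1/3})$. Our goal, reached in Section 5, is to deduce that $\alpha\ge\kappa_r(\mu)$. In the cut case we put $r=2$. If $r=\infty$, the lattice $L$ may vary along the sequence.

All asymptotic notation refers to this sequence. By adding isolated nodes, we may assume $N\ge n$. Choose integers $m=m(n)$ such that
$$\log N=o(m)\quad\text{and}\quad m^3=o(n).\tag{3.1}$$

For a labelling $x$ and $q\in Q$, put $f^x_q=\mathbb E\,\iota(Z^x_q)$, with $Z^x$ as in (2.3). For a link $a=qq'$, put $\ell_a(x)=\Delta(f_q^x,f^x_{q'})$. By convexity,
$$\sum_aw_e(a)\ell_a(x)\le\alpha m_x(e)\qquad\text{for all }e\in E.\tag{3.2}$$

Let $S\subseteq W$ have $m$ elements. For $z\in T^S$, obtain $\bar f^z_q\in\Omega$ by averaging $f_q^x$ over all labellings $x$ that extend $z$, and then rounding each coordinate down to a multiple of $N^{-3}$.

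A *partial labelling* $\sigma$ maps a subset of $S$ to $T$. We denote the size of its domain by $|\sigma|$ and use notation such as $(u\mapsto s,v\mapsto t)$. Define
$$\lambda_a(\sigma)=\max\{\Delta(\bar f^z_q,\bar f^z_{q'}):\ z\in T^S\text{ extends }\sigma\}.$$
This number depends on $S$, and it does not increase when $\sigma$ is extended. The maximum is taken for each link separately. Even so, the cost remains almost the same.

**Statement 3.2.** *Choose $S$, and then distinct $u,v\in S$, uniformly at random. For all $s,t\in T$,*
$$\mathbb E\sum_aw_{uv}(a)\lambda_a(u\mapsto s,v\mapsto t)\le\alpha\mu(st)+o(1),\qquad \mathbb E\sum_aw_{ut}(a)\lambda_a(u\mapsto t)=o(1).$$

**Proof.** Condition on $u$ and $v$. Then $S-\{u,v\}$ is a uniform $(m-2)$-subset of the other inner nodes. Let $\bar\ell_a$ be the mean of $\ell_a(x)$ over the labellings with $x_u=s$ and $x_v=t$.

By convexity, $\Delta(\bar f^z_q,\bar f^z_{q'})\le\mathbb E[\ell_a(x)\mid x_S=z]+N^{-3}$. Apply Lemma 3.1 to $\ell_a/2$ as a function of the remaining $n-2$ labels. In view of (3.1), we get
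$$\mathbb E_S\,\lambda_a(u\mapsto s,v\mapsto t)\le(1+o(1))\bar\ell_a+2^{3-m}+N^{-3},$$
uniformly in $a,u,v$.

Multiply by $w_{uv}(a)$ and sum over the at most $N^2$ links. The first assertion follows from (3.2), (2.4) and $N^2(2^{3-m}+N^{-3})=o(1)$. The second is proved in the same way, conditioning on $u$ alone and using $m_x(ut)=0$ for $x_u=t$. ∎

Next we construct placements in which most additional labels have no effect at all on a given node. The deletion process resembles the thickness argument of Raz and McKenzie [17]. Put $K=\lfloor\sqrt m\rfloor$.

**Lemma 3.3.** *There is $D=o(m)$ with the following property. For every $S$ there are placements $Z^\theta(\sigma)$, defined for all $\theta$ and all $|\sigma|\le K$, such that:*

(i) *$\mathbb E_\theta\,d(Z^\theta(\sigma)_q,Z^\theta(\sigma)_{q'})\le\lambda_a(\sigma)$ for every link $a=qq'$;*

(ii) *if $|\sigma|<K$ and $q\in Q$, then all but at most $3D$ nodes $v\in S$ outside the domain of $\sigma$ satisfy*
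$$Z^\theta(\sigma,v\mapsto t)_q=Z^\theta(\sigma)_q\quad\text{for all }t\in T\text{ and all }\theta.$$

**Proof.** Let $D$ be the least positive integer with
$$3N^5(km+1)^K(1-1/k)^D<k^{-K}.\tag{3.3}$$
Then $D=O(\log N+K\log m)=o(m)$.

For $\mathcal F\subseteq T^S$, let $\mathcal F(\sigma)$ consist of the members of $\mathcal F$ that extend $\sigma$. Start with $\mathcal F=T^S$ and repeat the following step as long as possible.

(3.4) Choose $\sigma$ with $|\sigma|\le K$ and $\mathcal F(\sigma)\ne\emptyset$, a node $q\in Q$, and a coordinate $j$, such that the maximum of $(\bar f^z_q)_j$ over $z\in\mathcal F(\sigma)$ is attained by at most $(1-1/k)^Dk^m$ members. Delete these members from $\mathcal F$.

There are at most $(km+1)^K$ choices of $\sigma$ and at most $N^2$ choices of $(q,j)$. A coordinate takes at most $3N^3$ values, so each triple $(\sigma,q,j)$ is used at most $3N^3$ times. By (3.3), fewer than $k^{m-K}$ members are deleted altogether. Hence every $\mathcal F(\sigma)$ with $|\sigma|\le K$ remains nonempty.

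For the final $\mathcal F$, take coordinatewise maxima and define
$$U(\sigma)_q=\max\{\bar f^z_q:\ z\in\mathcal F(\sigma)\},\qquad Z^\theta(\sigma)_q=R_\theta(U(\sigma)_q).$$
For $q\in L$ we have $U(\sigma)_q=\iota(q)$, so $Z^\theta(\sigma)$ is a placement. Assertion (i) follows from (2.5) and Statement 2.1(ii).

To prove (ii), note that $U(\sigma,v\mapsto t)_q\le U(\sigma)_q$. Suppose that a coordinate $j$ drops strictly for $D$ different nodes $v$, with labels $t_v$. Then every maximizer $z\in\mathcal F(\sigma)$ of this coordinate has $z_v\ne t_v$ at each of these nodes. So there are at most $(1-1/k)^Dk^m$ maximizers, and (3.4) still applies, a contradiction.

Thus at most $3D$ nodes $v$ can change a key coordinate of $U(\sigma)_q$. Statement 2.1(iii) completes the proof. ∎

## 4. A metric on a free lattice

We now combine the placements $Z^\theta(\sigma)$ by lattice operations. The use of free objects for such a purpose is standard in the algebraic theory of constraint satisfaction; cf. [4].

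For a finite set $I$ with $|I|\ge2$, consider the expressions built from variables $X_i$, $i\in I$, by $\wedge$ and $\vee$. Identify two expressions if they define the same function on $M_r$. When $r=\infty$, require this for all the lattices $M_2,M_3,\dots$. The resulting lattice is denoted by $F(I)$.

Any $|I|$ elements of $M_r$ lie in a sublattice isomorphic to $M_{r'}$, where $r'=\min\{r,|I|\}$. Therefore $F(I)$ is a sublattice of a finite power of $M_{r'}$. In particular, it is finite, and it does not depend on $n$.

For $P\in F(I)$, we can substitute for the variables any elements $Y_i$ of $L$, of a power of $L$, or of another lattice $F(J)$. The result $P(Y_i:i\in I)$ is monotone in each $Y_i$, and it equals $Y$ if all $Y_i=Y$. For fixed $Y_i$, substitution is a lattice homomorphism. Substituting placements gives a placement.

If $g$ is nonnegative and submodular, then both $g(A\wedge B)$ and $g(A\vee B)$ are at most $g(A)+g(B)$. Hence
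$$g(P(Y_i:i\in I))\le C_P\sum_{i\in I}g(Y_i),\tag{4.1}$$
where $C_P$ is the number of occurrences of variables in some expression for $P$.

Denote the variables of $F(T\times T)$ by $X_{st}$. For $p\in F(T\times T)$, define
$$\psi_n(p)=\mathbb E\,g_{uv}\Big(p\big(Z^\theta(u\mapsto s,v\mapsto t):s,t\in T\big)\Big),$$
where $S,u,v$ are chosen as in Statement 3.2 and $\theta$ is independent of them.

Each $g_e$ is submodular by (2.1). So (4.1), Lemma 3.3(i) and Statement 3.2 show that the numbers $\psi_n(p)$ are bounded. Pass to a subsequence on which $\psi_n$ converges to a function $\psi$. Then

(4.2) $\psi$ is nonnegative, submodular and invariant under the substitution $X_{st}\to X_{ts}$, and $\psi(X_{st})\le\alpha\mu(st)$ for all $s,t\in T$.

The invariance holds because $u$ and $v$ play symmetric roles. The next lemma says that the cost of an edge is bounded in the limit by $\psi$ even when further nodes are labelled. For $P\in F(I)$ and maps $\pi,\pi':I\to T$, write
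$$P[\pi,\pi']=P(X_{\pi(i)\pi'(i)}:i\in I)\in F(T\times T).$$

**Lemma 4.1.** *Fix $P\in F(I)$ and maps $\pi_1,\dots,\pi_l:I\to T$. Choose $S$, distinct nodes $v_1,\dots,v_l\in S$, and $\theta$ uniformly at random. For $i\in I$, let $\sigma_i$ give each $v_j$ the label $\pi_j(i)$, and put $Z=P(Z^\theta(\sigma_i):i\in I)$. Then:*

(i) *$\mathbb E\,g_{v_jv_{j+1}}(Z)\le\psi(P[\pi_j,\pi_{j+1}])+o(1)$ for $1\le j<l$;*

(ii) *if $\pi_j$ is constant with value $t$, then $\mathbb E\,g_{v_jt}(Z)=o(1)$.*

**Proof.** We may assume that $l\le K$. Put $u=v_j$ and $v=v_{j+1}$. Let $\sigma_i'$ be the restriction of $\sigma_i$ to $\{u,v\}$, and let $Z'=P(Z^\theta(\sigma_i'):i\in I)$. Then $\mathbb E\,g_{uv}(Z')=\psi_n(P[\pi_j,\pi_{j+1}])$.

Condition on $S,u,v$, and fix a link $a=qq'$. Choose the other $l-2$ nodes one at a time. Call the outcome *bad* if some new node is exceptional in Lemma 3.3(ii) for $q$ or $q'$ and some labelling of the nodes chosen before it. This event does not depend on $\theta$, and its probability is at most
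$$\eta:=6Dlk^l/(m-l)=o(1).$$

If the outcome is not bad, then $Z_q=Z'_q$ and $Z_{q'}=Z'_{q'}$ for all $\theta$. For every outcome, (4.1) and Lemma 3.3(i) give
$$\mathbb E_\theta\,d(Z_q,Z_{q'})\le C_P\sum_i\lambda_a(\sigma_i)\le C_P\sum_i\lambda_a(\sigma'_i).$$
The last sum is determined by $S,u,v$. Hence, under our conditioning,
$$\mathbb E\,d(Z_q,Z_{q'})\le\mathbb E\,d(Z'_q,Z'_{q'})+\eta\,C_P\sum_i\lambda_a(\sigma_i').$$
Multiply by $w_{uv}(a)$, sum over $a$, and average over $S,u,v$. By Statement 3.2, the last term contributes $O(\eta)$. This proves (i).

In (ii), every $\sigma_i$ extends $(v_j\mapsto t)$. Thus $\mathbb E_\theta\,d(Z_q,Z_{q'})\le C_P|I|\,\lambda_a(v_j\mapsto t)$, and the second part of Statement 3.2 applies. ∎

Put $F=F(T)$. For $p\in F(T\times T)$, let $p^-,p^+\in F$ be obtained by the substitutions $X_{st}\to X_s$ and $X_{st}\to X_t$, respectively. For $A,B\in F$, a *walk* from $A$ to $B$ is a sequence $p_1,\dots,p_l$ in $F(T\times T)$ such that
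$$p_1^-=A,\qquad p_j^+=p_{j+1}^-\ \ (1\le j<l),\qquad p_l^+=B.$$
Its *cost* is $\psi(p_1)+\dots+\psi(p_l)$.

**Lemma 4.2.** *Every walk from $X_s$ to $X_t$ has cost at least $\mu(st)$.*

**Proof.** We may assume $s\ne t$. Let the walk be $p_1,\dots,p_l$. Put $I=T^{l+1}$, and let $\pi_0,\dots,\pi_l:I\to T$ be the coordinate maps. Let $P_j\in F(I)$ arise from $p_j$ by replacing each variable $X_{s't'}$ with
$$\bigvee\{X_i:\ \pi_{j-1}(i)=s',\ \pi_j(i)=t'\}.$$
Put $P=P_1\wedge\dots\wedge P_l$. We claim that
$$P[\pi_{j-1},\pi_j]=p_j\qquad(1\le j\le l).\tag{4.3}$$

Clearly $P_j[\pi_{j-1},\pi_j]=p_j$, so it suffices to show that $P_h[\pi_{j-1},\pi_j]\ge p_j$ for $h\ne j$. If $|h-j|\ge2$, every variable of $p_h$ is replaced with the greatest element of $F(T\times T)$, and the inequality is trivial. If $h=j+1$, put $Y_{t'}=\bigvee_{s'}X_{s't'}$. Then
$$P_{j+1}[\pi_{j-1},\pi_j]=p_{j+1}^-(Y_{t'}:t'\in T)=p_j^+(Y_{t'}:t'\in T).$$
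The last element is obtained from $p_j$ by replacing each $X_{s't'}$ with $Y_{t'}\ge X_{s't'}$, so it is at least $p_j$. The case $h=j-1$ is symmetric. This proves (4.3).

Add the constant maps $\pi_{-1}\equiv s$ and $\pi_{l+1}\equiv t$. Since $p_1^-=X_s$ and $p_l^+=X_t$, (4.3) gives $P[\pi_{-1},\pi_0]=X_{ss}$ and $P[\pi_l,\pi_{l+1}]=X_{tt}$. By (4.2), $\psi$ vanishes on both.

Apply Lemma 4.1 to $P$ and $\pi_{-1},\dots,\pi_{l+1}$. The expected sum of $g_e(Z)$ along the path $s,v_{-1},v_0,\dots,v_{l+1},t$ is at most $\sum_j\psi(p_j)+o(1)$. By (2.2), this sum is always at least $\mu(st)$. ∎

Call a metric on a lattice $F$ *submodular* if it is a submodular function on $F\times F$.

**Corollary 4.3.** *There is a submodular metric $\delta$ on $F$ such that $\mu(st)\le\delta(X_s,X_t)\le\alpha\mu(st)$ for all $s,t\in T$.*

**Proof.** Let $\delta(A,B)$ be the least cost of a walk from $A$ to $B$. Such a walk exists, since $p=A\big(B(X_{st}:t\in T):s\in T\big)$ satisfies $p^-=A$ and $p^+=B$.

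The element $A(X_{tt}:t\in T)$ forms a walk from $A$ to $A$, and its cost is zero by (4.1) and (4.2). Walks can be concatenated, and by (4.2) they can be reversed at the same cost. So $\delta$ is a metric. The required bounds follow from (4.2) and Lemma 4.2.

Take cheapest walks $(p_j)$ from $A$ to $B$ and $(p'_j)$ from $A'$ to $B'$. By adding terms of zero cost, we may give them the same length. The maps $p\mapsto p^\pm$ are homomorphisms. Hence $(p_j\wedge p'_j)$ is a walk from $A\wedge A'$ to $B\wedge B'$, and $(p_j\vee p'_j)$ is a walk from $A\vee A'$ to $B\vee B'$. The submodularity of $\psi$ now implies that of $\delta$. ∎

## 5. Submodular metrics and orbits

It remains to show that $\delta\in\mathcal C_r$. For this we use the orbit decomposition on which the reduction in [13] is based.

A connected graph $H$ is *modular* if any three nodes have a *median*, that is, a node lying on a shortest path between each two of them. Modular graphs are bipartite, and all frames are modular. The *orbits* $O_1,\dots,O_h$ of $H$ are the classes of the finest equivalence relation on the edges under which opposite edges of every 4-circuit are equivalent.

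Contracting all edges outside $O_i$ and removing loops and repeated edges gives the *orbit graph* $H_i$. A frame is *sparse* if each $H_i$ is a complete bipartite graph with a part of size at most two.

For nonnegative edge lengths $\ell$, let $\mathrm d^{H,\ell}$ be the shortest path metric. Let $\mu_i$ be this metric for the incidence vector of $O_i$. Identifying nodes at $\mu_i$-distance zero turns $\mu_i$ into $\mathrm d^{H_i}$. We use the following consequence of a result of Bandelt [2]; see [13, Section 5].

(5.1) Let $H$ be modular, and let $\ell$ take a constant value $\ell_i\ge0$ on each $O_i$. Then every shortest path of $H$ has minimum $\ell$-length among the paths with the same ends, and $\mathrm d^{H,\ell}=\sum_i\ell_i\mu_i$.

Say that a metric on the nodes of $H$ *conforms* to $H$ if it is additive along every shortest path of $H$. If a sum of metrics conforms, then so does each summand, by the triangle inequality. Moreover,

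(5.2) a metric conforming to a modular graph $H$ is a nonnegative combination of $\mu_1,\dots,\mu_h$.

Indeed, let $l_1,l_2,l_3,l_4$ be its values on the consecutive edges of a 4-circuit. Additivity gives $l_1+l_2=l_3+l_4$ and $l_2+l_3=l_4+l_1$, whence $l_1=l_3$ and $l_2=l_4$. So the metric is constant on each orbit, and (5.1) applies.

**Statement 5.1.** *Let $H$ be modular, and suppose that $\sum_i\ell_i\mu_i\in\mathcal C_r$ for some positive numbers $\ell_i$. Then every orbit graph of $H$ is $K_2$ or $K_{2,p}$ with $3\le p\le r$. In particular, every $\mu_i$ belongs to $\mathcal C_r$.*

**Proof.** Consider a generator of $\mathcal C_r$, given by a map $\varphi$. If the image of $\varphi$ contains $\bot$, $\top$ and at least three other elements, it induces a graph $K_{2,p}$ with $3\le p\le r$. Otherwise it lies in an isometric star or 4-circuit, and the generator is a sum of cut metrics. Therefore $\sum_i\ell_i\mu_i$ is a positive combination of metrics of the form
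$$m(uv)=\mathrm d^\Gamma(\varphi(u)\varphi(v)),$$
where $\Gamma$ is $K_2$ or such a $K_{2,p}$, and $\varphi$ maps onto the nodes of $\Gamma$. By (5.1), all these metrics conform to $H$.

Fix $i$, and choose one of them, $m$, that is positive on an edge of $O_i$. By (5.2), $m=\gamma\mu_i+m'$ for some $\gamma>0$ and some metric $m'$. Hence $\mu_i$ vanishes within each fibre of $\varphi$, and it induces a metric conforming to $\Gamma$.

The graph $\Gamma$ is modular and has a single orbit. So (5.2) shows that $\mu_i$ is a multiple of $m$. Both metrics have least positive value one. Thus $\mu_i=m$, and $H_i$ is isomorphic to $\Gamma$. ∎

**Lemma 5.2.** *Let $r$ be finite, and let $F$ be a sublattice of a finite power of $M_r$. Then every submodular metric $\delta$ on $F$ belongs to $\mathcal C_r$.*

**Proof.** We first show that $\delta$ is the metric of a valuation in the sense of [5]. For $A\le B\le C$, submodularity applied to $(A,C)$ and $(B,B)$ gives $\delta(A,C)\ge\delta(A,B)+\delta(B,C)$, and so equality holds. Let $\nu(A)$ be the distance from the least element of $F$ to $A$. Then $\delta(A,B)=\nu(B)-\nu(A)$ whenever $A\le B$.

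For arbitrary $A$ and $B$, submodularity applied to $(A,B)$ and $(A,A)$ gives
$$\delta(A,B)\ge\nu(A\vee B)-\nu(A\wedge B).$$
The triangle inequalities through $A\wedge B$ and $A\vee B$ give
$$\delta(A,B)\le\nu(A)+\nu(B)-2\nu(A\wedge B),\qquad\delta(A,B)\le2\nu(A\vee B)-\nu(A)-\nu(B).$$
The mean of the two upper bounds equals the lower bound. Hence all three are equalities, and
$$\nu(A)+\nu(B)=\nu(A\wedge B)+\nu(A\vee B).\tag{5.3}$$

The lattice $F$ is modular, because $M_r$ is. Its covering graph $H$ is therefore a modular graph [3]. Each 4-circuit of $H$ has the form $A,\,A\vee B,\,B,\,A\wedge B$. So (5.3) shows that the restriction $\ell$ of $\delta$ to the edges is constant on orbits. A path that descends from $A$ to $A\wedge B$ and then ascends to $B$ has $\ell$-length $\delta(A,B)$, and no path is shorter. Thus $\delta=\mathrm d^{H,\ell}=\sum_i\ell_i\mu_i$.

This argument applies to every submodular metric on $F$. One such metric is $\sum_jd(A_j,B_j)$, where $j$ ranges over the coordinates of the power of $M_r$. It is positive and belongs to $\mathcal C_r$. By Statement 5.1, every $\mu_i$ is in $\mathcal C_r$, and hence so is $\delta$. ∎

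**Proof of Theorem 1.2(ii).** The lattice $F(T)$ is a sublattice of a finite power of $M_{\min\{r,k\}}$. Apply Lemma 5.2 to the metric $\delta$ from Corollary 4.3. Then $\mu'(st)=\delta(X_s,X_t)$ belongs to $\mathcal C_r$ and satisfies $\mu\le\mu'\le\alpha\mu$. So the sequence of reductions assumed in Section 3 can exist only if $\alpha\ge\kappa_r(\mu)$. This includes the cut case, where $r=2$. ∎

## 6. Thresholds for frames

**Proof of Theorem 1.3.** Let $\{s_1,s_2\}$ and $\{t_1,\dots,t_p\}$ be the parts of $K_{2,p}$, let $\mu$ be its path metric, and put $\gamma=\mathrm t(p,r)/\binom p2$. For a metric $m$ on these nodes, let $a(m)$ be the mean of the values $m(s_it_j)$, let $b(m)=m(s_1s_2)$, and let $e(m)$ be the mean of the values $m(t_it_j)$ with $i<j$.

For the upper bound, map $s_1,s_2$ to $\bot,\top$, and distribute the $t_j$ as evenly as possible among $1,\dots,r$. Averaging over all permutations of the $t_j$ gives a metric $m_1\in\mathcal C_r$ with $(a,b,e)=(1,2,2\gamma)$. The sum $m_2$ of the cut metrics of the singletons $\{t_j\}$ has $(a,b,e)=(1,0,2)$. Then $m_1+(1-\gamma)m_2$ equals $2-\gamma$ on the edges of $K_{2,p}$ and equals 2 on all other pairs. So $\kappa_r(\mu)\le2-\gamma$.

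For the lower bound, we show that every $m\in\mathcal C_r$ satisfies
$$(1-\gamma)\,b(m)+e(m)\le2a(m).\tag{6.1}$$
If $\mu\le m\le\kappa\mu$, this gives $2(2-\gamma)\le2\kappa$, as required.

It suffices to consider a metric given by one map $\varphi$ to $M_r$. Replace $\varphi(t_j)$ with a median of $\varphi(s_1),\varphi(s_2),\varphi(t_j)$. If it moves by distance $l$, then $2a$ decreases by $2l/p$, the mean $e$ decreases by at most $2l/p$, and $b$ is unchanged. We may therefore assume that every $\varphi(t_j)$ lies on a shortest path between $\varphi(s_1)$ and $\varphi(s_2)$. Then $2a=b$, and (6.1) becomes $e\le\gamma b$.

This is trivial for $b=0$. For $b=1$, the $t_j$ occupy two adjacent nodes, so $e\le\mathrm t(p,2)/\binom p2\le\gamma$.

For $b=2$, the nodes $\varphi(s_1)$ and $\varphi(s_2)$ have $r'$ common neighbours, where $2\le r'\le r$. Choose an ordered pair of distinct common neighbours at random. Move the $t_j$ located at $\varphi(s_1)$ to the first, and those located at $\varphi(s_2)$ to the second. Since $2(1-1/r')\ge1$, no distance between two of the $t_j$ decreases in expectation. Afterwards the $t_j$ occupy at most $r'$ nodes at mutual distance two. Hence $e\le2\,\mathrm t(p,r')/\binom p2\le2\gamma$. ∎

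**Proof of Theorem 1.4.** The equality $\kappa_\infty(\mathrm d^H)=1$ means that $\mathrm d^H=\sum_i\mu_i$ belongs to $\mathcal C_\infty$. If so, $H$ is sparse by Statement 5.1. Conversely, each orbit graph of a sparse frame is an isometric subgraph of some $K_{2,r}$, so each $\mu_i$ is in $\mathcal C_\infty$. The last assertion follows from Theorem 1.2(ii). ∎

For an example, glue two copies of $K_{2,3}$ along an edge. A circuit not contained in one copy has this edge as a chord. So the resulting bipartite graph has no isometric circuit of length greater than four, and each of its 4-circuits lies in one copy. Orient each copy from one node of degree three towards the other, consistently on the common edge. Then opposite edges of every 4-circuit are oriented in parallel. By [12], these properties make the graph a frame.

This frame has eight nodes and a single orbit, and it is not complete bipartite. Hence it is not sparse, and the lower bound of Theorem 1.4 applies to it.

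## 7. Further remarks and open questions

Theorem 1.3 gives $\kappa_2(\mathrm d^{K_{2,p}})<3/2$ for every $p$. The limiting value $3/2$ of these cut-cone distortions is known; see [1]. It follows that $\kappa_2(\mu)\le\frac32\kappa_\infty(\mu)$ for every metric $\mu$. So allowing $(2,r)$-metrics in place of cuts improves the threshold by a factor of at most $3/2$.

There are metrics on $k$ points with $\kappa_2(\mu)=\Omega(\log k)$ [15], whereas $\tau\le O(\log k/\log\log k)\,\tau^*$ always holds [7]. For such a metric with $k$ large and fixed, the relaxation (1.2) therefore approximates $\tau$ within a better factor than any reduction of size $2^{o(n^{1/3})}$ in the sense of Definition 1.1.

Adding constant terms to the link capacities does not affect our bounds, since these terms disappear when $c$ is scaled up. Infinite capacities can be replaced by a large multiple of $\sum_ec(e)$. Some restriction on the dependence on $c$ is essential, however, because a single link of capacity $\tau(c)$ would otherwise suffice. Our bounds do not cover algorithms that choose later flow computations according to the results of earlier ones. Nor do they cover reductions that recover a good labelling without approximating the optimum value as in (1.4).

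Three questions remain open. First, the least size of a reduction with a factor $1\le\alpha<\kappa_r(\mu)$ lies between $2^{\Omega(n^{1/3})}$ and $2^{O(n)}$. What is the correct exponent? The loss in our proof comes from Lemma 3.1. Second, we allow a linear correction $b\cdot c$ only for cut reductions. Does the threshold remain $\kappa_r(\mu)$ if it is also allowed for $r\ge3$? Third, does the threshold remain the same when the $g_e$ are arbitrary submodular functions of the placement? Section 3 uses the fact that they are sums over links.
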